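\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\vze}{\boldsymbol{\zeta}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Lap}{Lap}

\title{The Scaling Limit of Online Independent Component Analysis\\ at Sublinear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Lu described regularized online independent component analysis in dimension $n\to\infty$ by a nonlinear PDE. Their result and its later proofs need a feature vector with entries of order one, which excludes vectors with $o(n)$ nonzero entries. We extend the result to every sparsity level $n^{\epsilon}\le s\le n$, with the $L_1$ penalty included and with step sizes of order $\sqrt{n/s}$. Below an explicit critical step size, and under a nondegeneracy condition, the PDE tracks the algorithm in quadratic Wasserstein distance for order $\sqrt{ns}$ samples. This is a diverging multiple of its relaxation time. For $s=o(n)$ we also identify the limit. The small coordinates have a Laplace distribution, and the large ones follow a noiseless constrained flow. Above the critical step size the overlap collapses. As a consequence, $O(\sqrt{ns})$ samples suffice to refine a sparse warm start to any fixed accuracy.
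\end{abstract}

\section{Introduction}

Stochastic gradient methods often become predictable when the dimension is large. This was first exploited in statistical physics \cite{SS,Rattray}, and there are now general theorems that reduce such methods to differential equations for a few summary statistics \cite{BGJ,GJ}. An entrywise regularizer usually destroys this finite description, and one must follow the whole distribution of the coordinates. Wang and Lu did so for sparse principal component analysis \cite{WLpca} and then for independent component analysis (ICA) \cite{WL}. Their result is that the joint empirical measure of the feature vector $\vxi\in\R^n$ and its estimate converges to the solution of a nonlinear PDE, for a fixed step size and $O(n)$ samples.

The main use of the regularizer is to exploit sparsity, yet this theory covers only vectors with a positive fraction of nonzero entries. If $\vxi$ has $s=o(n)$ nonzero entries, its empirical measure tends to a point mass at zero, and the weak limit contains no signal. In this paper we remove the restriction. Theorem~\ref{thm:pde} shows that, with suitably scaled parameters, the PDE is asymptotically exact for all $n^\epsilon\le s\le n$, in a metric that detects the few large coordinates. The case $s=n$ is the statement of \cite{WL}. Theorem~\ref{thm:sparse} finds the limit explicitly when $s=o(n)$ and locates the critical step size.

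The PDE was derived formally in \cite{WL}. Wang, Mattingly and Lu \cite{WML} proved a general convergence theorem for exchangeable Markov chains. The closest result to ours is due to Gen\c{c}, Demir and Do\u{g}an \cite{GDD}, who apply that theorem to ICA with a fixed number of components. They assume a Lipschitz regularizing map, bounded moments of the feature entries, and a fixed step size. Our sparse regime violates all three assumptions. Sample complexity from a random start is studied in \cite{RBG}. Sublinear sparsity has been treated through error bounds for convex stochastic optimization \cite{ANW}, and through exact asymptotics for batch estimation \cite{BMR}. We know of no earlier exact limit for online ICA in this regime.

The difficulty is the length of the time interval. The small coordinates relax in order $s$ steps, whereas learning takes order $\sqrt{ns}$ steps. The usual propagation-of-chaos estimates \cite{Sznitman} then lose a factor $\exp(C\sqrt{n/s})$. We follow the scheme of two-time-scale averaging \cite{Kurtz,Borkar}. It requires control of the long-time behavior of the fast system, which here is a nonlinear diffusion whose noise level depends on its own law and which can have several equilibria. We obtain this control from a moment inequality for reflected Brownian motion with arbitrary time-dependent coefficients (Lemma~\ref{lem:key}). We apply it at extreme values of the past trajectory, as in Razumikhin's method for delay equations \cite{HV}.

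Section~\ref{sec:model} specifies the model and the scaling. Section~\ref{sec:main} states the theorems and gives two examples, and Section~\ref{sec:insights} interprets them. All proofs are in the appendix.

\paragraph{Notations and conventions:} Vectors are in boldface, and $x_{k,i}$ is coordinate $i$ at step $k$. We write $\W$ for the quadratic Wasserstein distance and $\|V\|_q=(\E|V|^q)^{1/q}$. We set $\sgn(0)=0$. The set-valued map $\Sgn$ agrees with $\sgn$ except that $\Sgn(0)=[-1,1]$. The law $\Lap(\ell)$ has density $e^{-|x|/\ell}/(2\ell)$ and variance $2\ell^2$.

\section{Data model and sparse online ICA}\label{sec:model}

We use the model and algorithm of \cite{WL}. The samples are
\[
\vy_k=\tfrac1{\sqrt n}\vxi c_k+\va_k,\qquad \|\vxi\|^2=n,\qquad \va_k\sim\mathcal N(0,\boldsymbol I-\tfrac1n\vxi\vxi^T),
\]
with all $c_k$ and $\va_k$ independent. The $c_k$ are copies of a fixed random variable $c$ with mean zero, variance one and finite moments of all orders. From a deterministic $\vx_0$ with $\|\vx_0\|^2=n$, the algorithm computes $u_k=\vy_k^T\vx_k/\sqrt n$ and
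\begin{equation}\label{eq:alg}
\widetilde\vx_k=\vx_k+\tfrac{\tau_n}{\sqrt n}f(u_k)\vy_k-\tfrac{\tau_n}{n}\phi_n(\vx_k),\qquad
\vx_{k+1}=\sqrt n\,\widetilde\vx_k/\|\widetilde\vx_k\|.
\end{equation}
We study the joint empirical measure and the overlap,
\[
\mu^n_k=\frac1n\sum_{i=1}^n\delta_{(\xi_i,x_{k,i})},\qquad Q^n_k=\frac1n\vxi^T\vx_k .
\]

Fix $\epsilon\in(0,1)$. Let $s=s_n$ be an integer with $n^\epsilon\le s\le n$, and put $\rho=s/n$. The entries of an $s$-sparse feature vector are typically of size $\rho^{-1/2}$, and we scale the parameters accordingly:
\begin{equation}\label{eq:scaling}
\tau_n=\frac{\tau}{\sqrt\rho},\qquad \phi_n(x)=\frac{\phi(\sqrt\rho\,x)}{\sqrt\rho},\qquad \phi=\beta\sgn+\psi .
\end{equation}
Here $\tau>0$, $\beta\ge0$ and the Lipschitz function $\psi$ are fixed. This covers the $L_1$ and elastic net penalties, as well as nonconvex penalties such as SCAD.

We assume that $f\in C^3$ and that $f$ and its first three derivatives grow at most polynomially. For $|Q|\le1$ let $u=Qc+\sqrt{1-Q^2}\,e$, with $e\sim\mathcal N(0,1)$ independent of $c$, and define
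\[
\alpha(Q)=\E f'(u),\qquad h(Q)=\E[cf(u)]-Q\alpha(Q),\qquad b(Q)=\E f(u)^2 .
\]
Gaussian integration by parts gives $\frac{d}{dQ}\E g(u)=\E[cg'(u)]-Q\E g''(u)$, and likewise with a factor $c$ inserted. Hence $\alpha,h,b\in C^1[-1,1]$. We assume $b>0$ on $[-1,1]$.

There are two regimes.
\begin{itemize}
\item[(D)] \emph{Dense:} $\rho\to\rho_\infty>0$, and $\mu_0^n$ converges in $\W$.
\item[(S)] \emph{Sparse:} $\rho\to0$, $\beta>0$, $\psi(0)=0$, and there is a set $S$ of $s$ coordinates with the following properties.
\begin{itemize}
\item[(S1)] The empirical law of $(\sqrt\rho\,\xi_i,\sqrt\rho\,x_{0,i})_{i\in S}$ converges in $\W$ to the law of a pair $(\theta,v)$ with $\|v\|_2>0$.
\item[(S2)] We have $\sqrt\rho\max_{i\notin S}|\xi_i|\to0$ and $\sum_{i\notin S}e^{|x_{0,i}|}=O(n)$. The empirical law of $(\xi_i,x_{0,i})_{i\notin S}$ converges weakly to a product $\pi\otimes\mathcal N(0,\varsigma^2)$, with $\varsigma\ge0$.
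\end{itemize}
\end{itemize}
Condition (S2) is automatic when $\vxi$ and $\vx_0$ are supported on $S$. It also allows a dense component in $\vxi$ and Gaussian noise in $\vx_0$. Note that $\|\theta\|_2\le1$ and $\|v\|_2^2+\varsigma^2=1$. The algorithm does not know $S$.

\section{Main convergence results}\label{sec:main}

With the parameters \eqref{eq:scaling}, the PDE of \cite{WL} reads
\begin{equation}\label{eq:pde}
\partial_tP_t=-\partial_x\big[\big(\tau_nh(Q_t)\xi-\tau_n\phi_n(x)-d_tx\big)P_t\big]+\tfrac12\tau_n^2b(Q_t)\,\partial_x^2P_t,
\end{equation}
where
\[
Q_t=\int\xi x\,dP_t,\qquad d_t=\tau_nQ_th(Q_t)-\tau_n\int x\phi_n(x)\,dP_t+\tfrac12\tau_n^2b(Q_t).
\]
Let $P^n_t$ be its weakly continuous, probability-valued weak solution with $P_0^n=\mu_0^n$ and $\int x^2dP^n_t=1$. Existence and uniqueness are proved in the appendix.

In regime (S) we need two more objects. The first describes the start. Put
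\begin{equation}\label{eq:F}
\ell(Q)=\frac{\tau b(Q)}{2\beta},\qquad q_0=\frac{\E[\theta v]}{\|v\|_2},\qquad F(r)=r^2+2\ell(rq_0)^2-1,
\end{equation}
and define the critical ratio
\[
\gamma_c=\max_{0\le r\le1}\frac{\sqrt{2(1-r^2)}}{b(rq_0)} .
\]
If $\tau/\beta>\gamma_c$, then $F>0$ on $[0,1]$. If $\tau/\beta<\gamma_c$, then $F$ has a largest root $r_*\in(0,1)$. We call the start \emph{regular} if
\[
\tau/\beta<\gamma_c,\qquad F'(r_*)>0,\qquad F(r)<0\ \text{ whenever }\|v\|_2\le r<r_* .
\]
By Sard's theorem the second condition holds for almost every $\tau/\beta<\gamma_c$. The third is void when $\vx_0$ is supported on $S$.

The second object is a flow of square-integrable functions $V_t$ of $(\theta,v)$. It starts from $V_0=r_*v/\|v\|_2$ and obeys
\begin{gather}
\frac{dV_t}{dt}\in\tau\big[h(\bar Q_t)\theta-\beta\Sgn(V_t)-\psi(V_t)\big]-\bar d_tV_t,\qquad \bar Q_t=\E[\theta V_t],\label{eq:flow}\\
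\E V_t^2+2\ell(\bar Q_t)^2=1.\label{eq:constraint}
\end{gather}
The scalar $\bar d_t$ is the multiplier that enforces \eqref{eq:constraint}. Let
\[
J(Q)=1-2\ell(Q)^2+2Q\ell(Q)\ell'(Q).
\]
At a regular start, $J(\bar Q_0)=r_*F'(r_*)/2>0$. We show that there is a unique maximal locally Lipschitz solution with $J(\bar Q_t)>0$. It is defined on an interval $[0,T_*)$, and $T_*=\infty$ unless $\inf_{t<T_*}J(\bar Q_t)=0$.

\begin{theorem}\label{thm:pde}
Assume either (D) and $T<\infty$, or (S) with a regular start and $T<T_*$. Then
\[
\max_{0\le k\le T\sqrt{ns}}\W\big(\mu_k^n,P^n_{k/n}\big)\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

The metric matters here. The coordinates in $S$ have vanishing mass but carry a positive share of the second moment, so $\W$ controls them. To describe them separately, let $\mu^{\rm in}_k$ be the empirical law of $(\sqrt\rho\,\xi_i,\sqrt\rho\,x_{k,i})_{i\in S}$, and let $\mu_k^{\rm out}$ be that of $(x_{k,i})_{i\notin S}$.

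\begin{theorem}\label{thm:sparse}
Assume (S), and let $k_0=k_0(n)$ satisfy $k_0/s\to\infty$ and $k_0/\sqrt{ns}\to0$.
\begin{itemize}
\item[(a)] Suppose that the start is regular and $0<T<T_*$. Write $t=k/\sqrt{ns}$. Then
\[
\max_{k_0\le k\le T\sqrt{ns}}\Big[\W\big(\mu_k^{\rm in},\Law(\theta,V_t)\big)+\W\big(\mu_k^{\rm out},\Lap(\ell(\bar Q_t))\big)+|Q_k^n-\bar Q_t|\Big]\longrightarrow0
\]
in probability. Moreover, there is a constant $C$ such that, with probability tending to one, $|x_{k,i}|\le C\log n$ for all $i\notin S$ and $k\le T\sqrt{ns}$.
\item[(b)] If $\tau/\beta>\gamma_c$, then $\min_{k\le k_0}|Q_k^n|\to0$ in probability.
\end{itemize}
\end{theorem}

\paragraph{Example 1} Let $c$ have the Laplace law and let $f(x)=x^3$. Then
\[
h(Q)=3Q^3,\qquad b(Q)=15+45Q^4+30Q^6,\qquad \gamma_c=\sqrt2/15 .
\]
Suppose $\tau/\beta<\gamma_c$. Since $F'>0$ on $(0,1]$, every start is regular. By \eqref{eq:constraint}, $\bar Q_t$ stays in the compact set $\{Q^2+2\ell(Q)^2\le1\}$. On this set $J(Q)\ge Q^2$, and $J(0)>0$, so $T_*=\infty$. Thus Theorems~\ref{thm:pde} and~\ref{thm:sparse}(a) hold for every $T$ when $\tau<\sqrt2\beta/15$, and the overlap collapses when $\tau>\sqrt2\beta/15$. The same argument applies whenever $Qb'(Q)\ge0$, with $\gamma_c=\sqrt2/b(0)$.

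\paragraph{Example 2} We show that far fewer than $n$ samples suffice for accurate recovery. Let $\vxi$ and $\vx_0$ be supported on $S$, with $q_0>0$. The start may miss most of the support of $\vxi$. Take $\psi=0$, and suppose that $h\ge h_*>0$ on $[q_0/2,1]$, as in Example~1.

Given $\eta\in(0,1/4)$, choose $\beta=h_*\eta/2$. Then choose $\tau$ so small that $J>0$ and $2\ell^2\le\eta$ on $[-1,1]$. The start is regular, $T_*=\infty$, and $\|V_t\|_2\ge1-\eta$. By \eqref{eq:flow}, the cosine $q_t=\bar Q_t/\|V_t\|_2$ satisfies
\[
\frac{dq_t}{dt}\ge\frac{\tau}{\|V_t\|_2}\big[h(\bar Q_t)(1-q_t^2)-\beta\big].
\]
The right side is at least $\tau\beta$ when $\min(q_0,1-\eta)\le q_t\le1-\eta$. Hence $\bar Q_t\ge(1-\eta)^2$ for $t\ge1/(\tau\beta)$. The algorithm therefore reaches overlap $1-2\eta$ after $O(\sqrt{ns})$ samples, with probability tending to one.

\section{Insights given by the sparse limit}\label{sec:insights}

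In \cite{WL}, each coordinate performs a noisy descent in an effective potential made of a quadratic term and the regularizer. At sublinear sparsity this picture splits in two. Outside $S$ the quadratic term disappears, and the coordinates have the Gibbs law of the $L_1$ term alone. Inside $S$ the noise disappears. The two groups interact through \eqref{eq:constraint}: the small coordinates absorb a share $2\ell(Q)^2$ of the squared norm, and the large ones keep the rest. Collapse occurs when no such division is possible. This resembles condensation in the Becker--D\"oring equations \cite{BCP} and on the intersection of a simplex and a sphere \cite{Chatterjee}, where a saturated bulk leaves the excess to a few large components.

For $\psi=0$, a stationary point of \eqref{eq:flow} with $\bar d>0$ is a soft threshold of the signal:
\[
V=(\tau/\bar d)\,\sgn\big(h(\bar Q)\theta\big)\,\big(|h(\bar Q)\theta|-\beta\big)_+ .
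\]
So $\beta$ governs the bias on the support, and $\tau/\beta$ governs the noise outside it. That noise is easy to remove. By Theorem~\ref{thm:sparse}(a), thresholding at any fixed positive multiple of $\rho^{-1/2}$ keeps only $o(s)$ coordinates outside $S$. It keeps none if $s=o(n/\log^2n)$.

Our results have limits. They give no convergence rate, and they do not cover $s=n^{o(1)}$, times beyond a finite $T_*$, or the evolution after a collapse. As in \cite{WL}, Example~2 needs an informative start. The scale $\sqrt{ns}$ belongs to the algorithm \eqref{eq:alg}, and we do not claim that it is optimal among all algorithms.

\appendix
\section*{Appendix: Proofs of the convergence results}
\setcounter{section}{1}

Put $\delta=1/\sqrt{ns}$, so that $s\delta=\sqrt\rho$. We write $Q_k$ for $Q_k^n$, and $\E_k$ for expectation given the samples before step $k$.

\subsection{Removing the normalization}

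Let $N_0=1$, $N_{k+1}=N_k\|\widetilde\vx_k\|/\sqrt n$ and $\vz_k=N_k\vx_k$. Then $\|\vz_k\|^2=nN_k^2$, and
\[
\Delta_{k,i}:=z_{k+1,i}-z_{k,i}=\tau N_k\Big[\frac{f(u_k)y_{k,i}}{\sqrt s}-\frac{\phi(\sqrt\rho\,x_{k,i})}{s}\Big].
\]
Fix $K>1$. Let $k_*$ be the smaller of $\lfloor T/\delta\rfloor$ and the first $k$ with $N_k\notin[1/K,K]$. Constants $C,\kappa>0$ may depend on $K$, $T$ and the model, but not on $n,k,i$.

We have $\operatorname{Var}(a_{k,i})=1-\xi_i^2/n$, and the conditional covariance of $a_{k,i}$ and $u_k$ is $(x_{k,i}-Q_k\xi_i)/\sqrt n$. Gaussian integration by parts therefore gives
\begin{equation}\label{eq:mom}
\E_k[f(u_k)y_{k,i}]=\frac{\alpha(Q_k)x_{k,i}+h(Q_k)\xi_i}{\sqrt n},\qquad
\E_k[f(u_k)^2y_{k,i}^2]=b(Q_k)+O\Big(\frac{x_{k,i}^2+\xi_i^2}{n}\Big).
\end{equation}
In particular $\E_k\Delta_{k,i}=s^{-1}G(\sqrt\rho\,\xi_i,\sqrt\rho\,z_{k,i};N_k,Q_k)$, where
\[
G(\theta,\zeta;N,Q)=\tau\big[\alpha(Q)\zeta+Nh(Q)\theta-N\phi(\zeta/N)\big].
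\]
The map $\Sgn$ is bounded and monotone. So, for $N,N'$ in a compact subset of $(0,\infty)$ and any choice of the signs at zero,
\begin{multline}\label{eq:mono}
(\zeta-\zeta')\big[G(\theta,\zeta;N,Q)-G(\theta,\zeta';N',Q')\big]\\
\le C|\zeta-\zeta'|^2+C(1+\theta^2+\zeta^2)\big(|N-N'|^2+|Q-Q'|^2\big).
\end{multline}

By H\"older's inequality, $f(u_k)\vw^T\vy_k$ has conditional $L^q$ norm at most $C_q\|\vw\|$, for every $q$ and every $\vw$ determined by the past. We replace $f(u_k)$ by zero whenever $\max_i|f(u_k)y_{k,i}|>s^{1/4}$. Since $s\ge n^\epsilon$, this event has conditional probability $O(n^{-p})$ for every $p$. With probability tending to one, the replacement does not change the trajectory. It changes \eqref{eq:mom} by $O(n^{-10})$, which is absorbed in the errors below. Using $\sqrt\rho\,|x_{k,i}|\le\sqrt s$, we now have, for $k<k_*$,
\begin{equation}\label{eq:inc}
|\Delta_{k,i}|\le Cs^{-1/4},\qquad (\E_k|\Delta_{k,i}|^q)^{1/q}\le C_qs^{-1/2},\qquad |N_{k+1}-N_k|\le Cs^{-1/4}.
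\end{equation}

Let $I$ be the set of all coordinates in regime (D), and the complement of $S$ in regime (S). Let $\nu_k^n$ be the empirical law of $(\xi_i,z_{k,i})_{i\in I}$. In regime (S), also put $\vth=(\sqrt\rho\,\xi_i)_{i\in S}$ and $\vze_k=(\sqrt\rho\,z_{k,i})_{i\in S}$. With the norm $\|\vw\|_S^2=s^{-1}\sum_{i\in S}w_i^2$, we have $\|\vth\|_S\le1$ and $\|\vze_k\|_S\le N_k$.

\begin{lemma}\label{lem:est}
Fix $L<\infty$ and $g\in C_b^\infty(\R^2)$. With probability tending to one, the following hold uniformly in $k\le k_*$, with deterministic bounds for the $o(1)$ terms.
\begin{itemize}
\item[(a)] If $0\le j\le k\le j+Ls$, then
\[
\int g\,d\nu^n_k-\int g\,d\nu^n_j=\frac1s\sum_{l=j}^{k-1}\int\Big[G(\sqrt\rho\,\xi,\sqrt\rho\,z;N_l,Q_l)\partial_zg+\frac{\tau^2N_l^2b(Q_l)}2\partial_z^2g\Big]d\nu^n_l+o(1).
\]
\item[(b)] In regime (S), $\max_{i\in I}|z_{k,i}|\le C\log n$ and $\int e^{\kappa|z|}d\nu^n_k\le C$.
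\item[(c)] In regime (S), $\big\|\vze_k-\vze_0-\delta\sum_{j<k}G(\vth,\vze_j;N_j,Q_j)\big\|_S=o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with a martingale estimate. Suppose that at step $k$ a smooth function $g$ satisfies
\[
\max_{i\in I}|\partial_zg(\xi_i,z_{k,i})|\le Cn^{1/4},\qquad \sum_{i\in I}\ \sup_{|z-z_{k,i}|\le1}|\partial_z^2g(\xi_i,z)|\le Cn .
\]
Expand $\int g\,d\nu^n_{k+1}$ to first order in the $\Delta_{k,i}$. The random part of the linear term is $\tau N_ks^{-1/2}f(u_k)\vw^T\vy_k$ with $\|\vw\|\le Cn^{-1/4}$. By \eqref{eq:inc}, the remainder has conditional $L^q$ norm $O(1/s)$. So $\int g\,d\nu^n_{k+1}-\E_k\int g\,d\nu^n_{k+1}$ has conditional $L^q$ norm $O(s^{-3/4})$.

Consider a stopped sum of such differences, with deterministic weights whose squares add up to $O(s)$. By Burkholder's inequality its $L^q$ norm is $O(s^{-1/4})$. Since $q$ is arbitrary, any polynomial number of these sums are simultaneously at most $s^{-1/8}$ in absolute value, with probability tending to one.

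(a) Expand to second order and use \eqref{eq:mom} and \eqref{eq:inc}. The conditional mean of each increment equals the displayed summand up to $O(s^{-3/2})$. Apply the martingale estimate to the $O(n^2)$ pairs $(j,k)$.

(b) Let $i\in I$, $k<k_*$ and $z=z_{k,i}$. By (S2) and $\psi(0)=0$,
\[
\E_k\Delta_{k,i}=s^{-1}\big[-\tau\beta N_k\sgn z+o(1)\big]+O(\delta|z|).
\]
Hence, for $0<\lambda\le1$,
\[
\E_k\cosh(\lambda z_{k+1,i})\le\cosh\lambda z+\frac{-\kappa\lambda|\sinh\lambda z|+C\lambda^2\cosh\lambda z}{s}+C\delta\lambda z\sinh\lambda z .
\]
Take $\lambda_k=\lambda_0(1-C_1\delta)^k$, which is bounded below for $k\le k_*$, and put $\chi_k(z)=\cosh\lambda_kz$. Convexity in $\lambda$ gives $\chi_k(z)-\chi_{k+1}(z)\ge C_1\delta\lambda_kz\sinh\lambda_{k+1}z$. For large $C_1$ this cancels the last term above. Since $|\sinh|\ge\cosh-1$, for each sufficiently small $\lambda_0$ there is $\kappa'>0$ such that
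\begin{equation}\label{eq:drift}
\E_k\chi_{k+1}(z_{k+1,i})\le(1-\kappa'/s)\chi_k(z_{k,i})+C/s .
\end{equation}
Thus $\E[\chi_k(z_{k,i});k\le k_*]\le\chi_0(z_{0,i})+C$. The sum of these bounds over $i$ and $k$ is $O(n^2)$. So with probability tending to one, all $\chi_k(z_{k,i})$ are at most $n^3$. This proves the first claim.

Now replace $\lambda_0$ by $\lambda_0/12$. On the same event, the new functions satisfy $\chi_k(z_{k,i})\le2n^{1/4}$. Let $H_k=\int\chi_k\,d\nu^n_k$. Stop when this pointwise bound fails or when $H_k$ exceeds a constant $C_2$. Up to and including that time, \eqref{eq:drift} gives
\[
H_k\le H_0+C/\kappa'+\sum_{j<k}(1-\kappa'/s)^{k-1-j}(H_{j+1}-\E_jH_{j+1}).
\]
The martingale estimate makes the last sum $o(1)$, uniformly in $k$. If $C_2>\sup_nH_0+C/\kappa'+1$, the level $C_2$ is therefore not reached.

(c) Up to the negligible truncation error, the vector in question is a martingale. Its increments have mean squared norm $O(\rho/s)$. By Doob's inequality, its maximal squared norm has expectation $O(\rho/(s\delta))=O(\sqrt\rho)$.
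\end{proof}

\subsection{Local limits}

We need $z^2$ to be uniformly integrable under $\nu^n_k$, uniformly in $n$ and $k\le k_*$. In regime (S) this follows from Lemma~\ref{lem:est}(b). In regime (D) we have $k_*=O(s)$, so the inequalities of Burkholder and Gronwall give
\[
\E\max_{k\le k_*}|z_{k,i}|^q\le C(1+|\xi_i|+|x_{0,i}|)^q,\qquad q=2,4 .
\]
Use $q=2$ for the coordinates with large initial data, and $q=4$ for the others. Since $\mu_0^n$ converges in $\W$, we get $\sup_n\E\max_{k\le k_*}\int_{|z|>R}z^2d\nu^n_k\to0$ as $R\to\infty$. Uniform integrability thus holds outside events of arbitrarily small probability.

By a diagonal argument, Lemma~\ref{lem:est} holds simultaneously for all integers $L$ and countably many $g$. We include a $C^2$-dense subset of $C_c^\infty$ and the functions $g_\eta$ defined below. \emph{From now on we fix an arbitrary sequence of outcomes in these good events.} It suffices to prove the asserted limits along every such sequence.

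Let $k_n\le k_*$. The measures $\nu_k^n$ are tight, and Lemma~\ref{lem:est}(a) gives equicontinuity on the scale of $s$ steps. So along a subsequence $k_n/s\to L\in[0,\infty]$, and
\[
\nu^n_{\lfloor k_n+ts\rfloor\vee0}\to\nu_t\quad\text{weakly, locally uniformly in finite }t\in[-L,0].
\]
We call this a \emph{local limit at $k_n$}. In regime (S), put
\[
A_k=\|\vze_k\|_S^2,\qquad D_k=s^{-1}\vth^T\vze_k .
\]
By Lemma~\ref{lem:est}(c), these change by $o(1)$ over $o(1/\delta)$ steps. We may therefore assume that they converge to constants $A,D$ in the local limit. In regime (D), set $A=D=0$. By uniform integrability, $N_k$ and $Q_k$ converge locally uniformly to the continuous functions given by
\begin{equation}\label{eq:NQ}
N(t)^2=A+\int z^2d\nu_t,\qquad N(t)Q(t)=D+\int\xi z\,d\nu_t .
\end{equation}

The jump of $\phi$ does not prevent passage to the limit in Lemma~\ref{lem:est}(a). For $\eta=1,\frac12,\frac13,\dots$, choose a smooth $g_\eta(z)$ with
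\[
|g_\eta|+|g_\eta'|\le C\eta,\qquad g_\eta''\ge\mathbf 1_{[-\eta,\eta]}-C\eta .
\]
Since $N_l^2b(Q_l)$ is bounded below, testing with $g_\eta$ gives $s^{-1}\sum_l\nu^n_l(|z|\le\eta)\le C\eta+o(1)$ on each bounded window. Hence $\nu_t$ is a weak solution of the Fokker--Planck equation for
\begin{align}
dZ&=G(\sqrt{\rho_\infty}\,\xi,\sqrt{\rho_\infty}\,Z;N,Q)\,dt+\tau N\sqrt{b(Q)}\,dB&&\text{in regime (D)},\label{eq:sdeD}\\
dZ&=-\tau\beta N\sgn(Z)\,dt+\tau N\sqrt{b(Q)}\,dB&&\text{in regime (S)}.\label{eq:sdeS}
\end{align}
We now use the superposition principle \cite[Theorem 2.5]{Trevisan}. It states that a weakly continuous probability solution of a Fokker--Planck equation, whose coefficients are integrable against $d\nu_t\,dt$, is the family of marginals of a solution of the associated martingale problem. Thus $\nu_t=\Law(\xi,Z_t)$ on each compact time interval, for a weak solution of \eqref{eq:sdeD} or \eqref{eq:sdeS}.

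Given $A$, $D$ and the initial law, the system formed by \eqref{eq:NQ} and either SDE has at most one solution in law with $N$ bounded above and away from zero. Indeed, for given $N(\cdot)$ and $Q(\cdot)$, the drift is one-sided Lipschitz, so pathwise uniqueness holds. By the Yamada--Watanabe theorem, two solutions $Z,Z'$ can be built from the same initial value and Brownian motion. Equation \eqref{eq:NQ} gives $|N-N'|+|Q-Q'|\le C\|Z-Z'\|_2$. The bound \eqref{eq:mono} also holds for the drift in \eqref{eq:sdeS}, and $\sqrt b$ is Lipschitz. It\^o's formula now gives $\frac d{dt}\|Z-Z'\|_2^2\le C\|Z-Z'\|_2^2$, so $Z=Z'$.

\subsection{The dense regime}\label{app:dense}

This step follows the compactness and uniqueness strategy of \cite{WL,WML}. Take a local limit at $k_*$. Here $L\le T/\sqrt{\rho_\infty}$. With $X=Z/N$, It\^o's formula gives
\begin{equation}\label{eq:Ndot}
\frac{d}{dt}\log N=\tau\sqrt{\rho_\infty}\,\big(\alpha(Q)+Qh(Q)\big)-\tau\E[X\phi(\sqrt{\rho_\infty}X)]+\tfrac12\tau^2b(Q).
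\end{equation}
The right side is bounded independently of $K$. If $K$ is large, it follows that $k_*=\lfloor T/\delta\rfloor$ for all large $n$.

Shift time to start at zero and multiply it by $\rho_\infty$. By \eqref{eq:sdeD} and \eqref{eq:Ndot}, $\Law(\xi,X)$ then solves \eqref{eq:pde} with $\rho=\rho_\infty$. Conversely, any solution of that PDE yields a solution of \eqref{eq:NQ}--\eqref{eq:sdeD}, by superposition and with $N$ defined by \eqref{eq:Ndot}. So the PDE has a unique solution $P_t$ starting from $\lim\mu_0^n$. Uniform integrability upgrades weak convergence to
\begin{equation}\label{eq:dense}
\max_{k\le T/\delta}\W(\mu_k^n,P_{k/n})\to0\qquad\text{in probability.}
\end{equation}

\subsection{The fast dynamics in the sparse regime}

The next inequality compares the first two moments of a reflected process without any reference to its drift. The process is written as a backward supremum, as in Loynes's construction for queues \cite{Loynes}.

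\begin{lemma}\label{lem:key}
Let $(X_t)_{t\le0}$ be a continuous Gaussian process with independent increments, and let $Y_t=\sup_{t'\le t}(X_t-X_{t'})$. Suppose that $U(t)=\E Y_t^2$ is bounded, and put $m(t)=\E Y_t$. Then
\begin{equation}\label{eq:key}
2m(t)^2\inf_{t'\le t}U(t')\ \le\ U(t)^2\ \le\ 2m(t)^2\sup_{t'\le t}U(t').
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$, and call the infimum and supremum $U_-$ and $U_+$. Let $R(y)=\E(Y_t-y)_+^2$ for $y\ge0$. Then $R(0)=U(t)$ and $R'(0)=-2m(t)$. Also $R''(y)=2\Pr(Y_t>y)$ almost everywhere, and $R,R'$ vanish at infinity.

Let $\sigma_y=\inf\{\sigma\ge0:X_t-X_{t-\sigma}=y\}$. If $\sigma_y=\infty$, then $Y_t\le y$. Otherwise $Y_t-y=Y_{t-\sigma_y}$. The strong Markov property of the reversed process $\sigma\mapsto X_t-X_{t-\sigma}$ gives
\[
R(y)=\E\big[U(t-\sigma_y);\ \sigma_y<\infty\big].
\]
For almost every $y$ we have $\Pr(\sigma_y<\infty)=\Pr(Y_t>y)$. Hence $U_-R''\le2R\le U_+R''$. Multiply by $-R'\ge0$ and integrate over $(0,\infty)$.
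\end{proof}

Define
\[
\Psi(N;A,D)=A+2N^2\ell(D/N)^2-N^2 .
\]

\begin{lemma}\label{lem:fast}
In regime (S), every local limit has the following properties, where $\Psi=\Psi(\,\cdot\,;A,D)$.
\begin{itemize}
\item[(a)] The measure $\nu_t$ is the product of $\pi$ and a symmetric law. In particular $Q(t)=D/N(t)$.
\item[(b)] If $L>0$ and $N(0)=\sup_tN(t)$, then $\Psi(N(0))\ge0$.
\item[(c)] If $L=\infty$, then $\Psi(\sup_tN(t))\ge0\ge\Psi(\inf_tN(t))$.
\item[(d)] If $L=\infty$ and $N$ is constant, then $\nu_t=\pi\otimes\Lap(N\ell(D/N))$.
\end{itemize}
\end{lemma}

\begin{proof}
By Tanaka's formula and Skorokhod's reflection lemma, a solution of \eqref{eq:sdeS} on $[t_0,0]$ satisfies
\[
|Z_t|=\max\Big\{|Z_{t_0}|+X_t-X_{t_0},\ \sup_{t_0\le t'\le t}(X_t-X_{t'})\Big\}.
\]
Here $dX=-\tau\beta N\,dt+\tau N\sqrt{b(Q)}\,d\widetilde B$, for a Brownian motion $\widetilde B$ whose increments are independent of $(\xi,Z_{t_0})$. The coefficients of $X$ are deterministic and bounded, and its drift is at most $-\tau\beta/K$.

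Suppose $L=\infty$, and let $t_0\to-\infty$. The first entry of the maximum tends to $-\infty$ in probability. So $|Z_t|$ has the law of $Y_t$ and is independent of $\xi$. The probability that $Z$ visits zero during $[t_0,t]$ tends to one, and the drift is odd. Hence $Z_t$ is conditionally symmetric given $\xi$.

Suppose $L<\infty$. Then $\nu_{-L}=\pi\otimes\mathcal N(0,\varsigma^2)$, and the SDE preserves both symmetry and independence from $\xi$. Extend $X$ backward as a standard Brownian motion for a duration $\varsigma^2$, and as a constant before that. By the reflection principle, $Y_{-L}$ has the law of $|Z_{-L}|$. So $|Z_t|$ again has the law of $Y_t$. Moreover $U(t)\le U(-L)$ for $t<-L$.

This proves (a) and shows that Lemma~\ref{lem:key} applies. By \eqref{eq:NQ} and It\^o's formula, with $\ell=\ell(D/N)$,
\begin{equation}\label{eq:U}
N^2=A+U,\qquad U'=2\tau\beta N\,(N\ell-m),\qquad \Psi(N)=2N^2\ell^2-U .
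\end{equation}
In particular $U$ is $C^1$ with bounded derivative.

For (b), we have $U'(0)\ge0$, so $m\le N\ell$ at time zero. The upper bound in \eqref{eq:key} gives $U\le2m^2\le2N^2\ell^2$ there.

For (c), choose a time at which $U$ is within $j^{-2}$ of its supremum, and apply the mean value theorem on the preceding interval of length $1/j$. This yields times $t_j$ with $U(t_j)\to\sup U$ and $U'(t_j)\ge-1/j$. Along them $m\le N\ell+o(1)$, and the upper bound in \eqref{eq:key} gives $\Psi(\sup N)\ge0$.

Similarly, there are times with $U(t_j)\to\inf U$ and $U'(t_j)\le1/j$. Along them $m\ge N\ell-o(1)$. Since $U\ge m^2$, this implies $\inf U>0$. The lower bound in \eqref{eq:key} then gives $U(t_j)\ge2N^2\ell^2-o(1)$, so $\Psi(\inf N)\le0$.

For (d), $Y_t$ is the supremum of a Brownian motion with constant negative drift. It is exponential with mean $\tau^2N^2b/(2\tau\beta N)=N\ell$.
\end{proof}

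Since the sequence $k_n$ is arbitrary, part (a) implies
\begin{equation}\label{eq:QD}
\max_{k\le k_*}|Q_k-D_k/N_k|\to0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sparse}}

\paragraph{Step 1: the limiting flow.} Put $\bar N_0=\|v\|_2/r_*$ and
\[
\bar N_t=\bar N_0\exp\int_0^t\big(\bar d_{t'}+\tau\alpha(\bar Q_{t'})\big)dt',\qquad \bar\zeta_t=\bar N_tV_t,\qquad \bar A_t=\E\bar\zeta_t^2,\qquad \bar D_t=\E[\theta\bar\zeta_t].
\]
Then \eqref{eq:flow}--\eqref{eq:constraint} is equivalent to
\begin{equation}\label{eq:slow}
\frac{d\bar\zeta_t}{dt}\in G(\theta,\bar\zeta_t;\bar N_t,\bar D_t/\bar N_t),\qquad \Psi(\bar N_t;\bar A_t,\bar D_t)=0,\qquad \bar\zeta_0=v,
\end{equation}
with $\Sgn$ in place of $\sgn$. Direct differentiation gives $\partial_N\Psi=-2NJ(D/N)$. So while $J>0$, the constraint determines $\bar N$ locally as a Lipschitz function of $\bar\zeta\in L^2$.

After the time change with rate $\tau\bar N$, the inclusion takes the form $\zeta'\in-\partial\Phi(\zeta)+\mathcal B(\zeta)$. Here $\Phi(\zeta)=\beta\E|\zeta|$, and $\mathcal B$ is Lipschitz near the initial point. In a Hilbert space, such an inclusion with $\Phi$ convex and continuous and $\mathcal B$ Lipschitz has a unique locally Lipschitz solution \cite[Chapter III]{Brezis}. This gives local existence and uniqueness.

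Differentiating \eqref{eq:constraint} shows that $|\bar d_t|J(\bar Q_t)\le C$. Hence the solution can be continued as long as $J(\bar Q_t)$ is bounded away from zero. This proves the claims about $T_*$.

\paragraph{Step 2: the large coordinates.} Fix $T<T_*$. Let $\bar\vze_t\in\R^S$ solve the inclusion in \eqref{eq:slow} coordinatewise, with data $(\vth,\vze_0)$ and with the given functions $\bar N_t,\bar D_t$. By monotonicity of $\Sgn$, the scalar solution is a Lipschitz function of its two data, uniformly in $t\le T$. So by (S1), the empirical law of $(\vth,\bar\vze_t)$ converges to $\Law(\theta,\bar\zeta_t)$ in $\W$, uniformly in $t\le T$. With $e_k=\|\vze_k-\bar\vze_{k\delta}\|_S$, it follows that
\begin{equation}\label{eq:AD}
|A_k-\bar A_{k\delta}|+|D_k-\bar D_{k\delta}|\le Ce_k+o(1).
\end{equation}

Let $\hat\vze_t$ interpolate linearly the values $\vze_0+\delta\sum_{j<k}G(\vth,\vze_j;N_j,Q_j)$ at the times $k\delta$. Both $\hat\vze$ and $\bar\vze$ have bounded velocity in $\|\cdot\|_S$. By Lemma~\ref{lem:est}(c), $\|\hat\vze_t-\vze_{\lfloor t/\delta\rfloor}\|_S=o(1)$. In the derivative of $\|\hat\vze_t-\bar\vze_t\|_S^2$, we may therefore replace the factor $\hat\vze_t-\bar\vze_t$ by $\vze_{\lfloor t/\delta\rfloor}-\bar\vze_t$ at a cost of $o(1)$. Then \eqref{eq:mono}, \eqref{eq:QD} and \eqref{eq:AD} give
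\begin{equation}\label{eq:gron}
e_k^2\le o(1)+C\delta\sum_{j<k}\big(e_j^2+|N_j-\bar N_{j\delta}|^2\big),\qquad k\le k_* .
\end{equation}

\paragraph{Step 3: the initial layer.} For $k\le k_0\wedge k_*$ we have $(A_k,D_k)\to(\E v^2,\E[\theta v])$ uniformly. At these values, $\Psi(N)=N^2F(\|v\|_2/N)$. Since the start is regular, there is $N^+>\max(1,\bar N_0)$ such that
\begin{equation}\label{eq:sign}
\Psi>0\ \text{ on }[\|v\|_2,\bar N_0),\qquad \Psi<0\ \text{ on }(\bar N_0,N^+].
\end{equation}
Choose $K$ so that $(1/K,K)$ contains $[\|v\|_2,N^+]$ and all $\bar N_t$ with $t\le T$.

Suppose that, along a subsequence, $N_k$ exceeds $N^+$ for the first time at some $k_n\le k_0\wedge k_*$. A local limit at $k_n$ has $N(0)=\sup N=N^+$. It has $L>0$, because $N^+>1=N_0$. Then Lemma~\ref{lem:fast}(b) contradicts \eqref{eq:sign}. So $\sqrt{A_k}\le N_k\le N^+$ up to $k_0\wedge k_*$, and hence $k_*>k_0$ for large $n$.

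A local limit at any $k_n\in[k_0/2,k_0]$ has $L=\infty$. Lemma~\ref{lem:fast}(c) and \eqref{eq:sign} give $\sup N\le\bar N_0\le\inf N$. Therefore
\begin{equation}\label{eq:layer}
\max_{k_0/2\le k\le k_0}|N_k-\bar N_0|\to0 .
\end{equation}

\paragraph{Step 4: the whole interval.} The function $J(\bar Q_t)$ is bounded away from zero on $[0,T]$. So there is $\omega>0$ such that $\partial_N\Psi\le-\kappa$ whenever each of $N,A,D$ is within $2\omega$ of $\bar N_t,\bar A_t,\bar D_t$ for some $t\le T$. Let $k_1$ be the smaller of $k_*$ and the first $k\ge k_0$ at which
\[
|N_k-\bar N_{k\delta}|+|A_k-\bar A_{k\delta}|+|D_k-\bar D_{k\delta}|\ge\omega .
\]
This sum is $o(1)$ at $k_0$, and it changes by $o(1)$ in one step.

Take a local limit at any $k_n\in[k_0,k_1]$, along a subsequence where $k_n\delta$ converges. It has $L=\infty$. By \eqref{eq:layer} and the definition of $k_1$, the range of $N(\cdot)$ lies in an interval on which $\Psi$ is strictly decreasing. Lemma~\ref{lem:fast}(c) then forces $N$ to be constant, with $\Psi(N)=0$. Thus $\Psi(N_k;A_k,D_k)\to0$ uniformly on $[k_0,k_1]$. Comparing with the constraint in \eqref{eq:slow} and using \eqref{eq:AD}, we obtain
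\[
|N_k-\bar N_{k\delta}|\le Ce_k+o(1),\qquad k_0\le k\le k_1 .
\]

Insert this in \eqref{eq:gron}. The indices $j<k_0$ contribute $O(k_0\delta)=o(1)$. Gronwall's inequality gives $e_k+|N_k-\bar N_{k\delta}|\to0$ uniformly on $[k_0,k_1]$. Hence $k_1=k_*=\lfloor T/\delta\rfloor$ for large $n$.

Since $\vx_k=\vz_k/N_k$, the convergence of $\mu_k^{\rm in}$ follows. That of $Q_k$ follows from \eqref{eq:QD} and \eqref{eq:AD}. That of $\mu_k^{\rm out}$ follows from Lemma~\ref{lem:fast}(d) and uniform integrability. The logarithmic bound is Lemma~\ref{lem:est}(b). This proves part (a).

\paragraph{Step 5: collapse.} Let $\tau/\beta>\gamma_c$. Take $T=1$ and any $K>1/\|v\|_2$. If $k_*\ge k_0$ along a subsequence, a local limit at $k_0$ has $L=\infty$ and $\Psi(N)=N^2F(\|v\|_2/N)>0$ for all $N\ge\|v\|_2$. This contradicts Lemma~\ref{lem:fast}(c). So $k_*<k_0$ for large $n$.

Since $N_k^2\ge A_k$, the exit at $k_*$ is through the upper boundary. By \eqref{eq:QD}, $|Q_{k_*}|\le1/K+o(1)$. As $K$ is arbitrary, part (b) follows. \qed

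\subsection{Proof of Theorem~\ref{thm:pde}}

We compare the PDE with a larger copy of the algorithm. Fix $n$, and repeat each coordinate of $(\vxi,\vx_0)$ exactly $p$ times. The new problem has dimension $pn$ and sparsity parameter $ps$, with the same $\rho$, $\tau_n$, $\phi_n$ and $\mu_0^n$. As $p\to\infty$ it is in regime (D). Section~\ref{app:dense} therefore shows that $P^n$ exists and is unique. By \eqref{eq:dense}, we can choose $p_n$ so that the empirical measures $\hat\mu$ of the repeated problem satisfy
\[
\Pr\Big(\max_{k\le T/\delta}\W(\hat\mu_{p_nk},P^n_{k/n})>\tfrac1n\Big)\le\tfrac1n .
\]

Now let $n\to\infty$. Since $p_ns\ge(p_nn)^\epsilon$, the repeated problems satisfy the same hypotheses as the original ones, with the same limiting data. It remains to show that $\W(\mu^n_k,\hat\mu_{p_nk})\to0$ on the good events of both problems, for every sequence $k=k_n\le T/\delta$. In regime (D) this follows from \eqref{eq:dense}.

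In regime (S), pass to a subsequence along which $k\delta$ converges and $k/s\to L\in[0,\infty]$. We couple the coordinates inside and outside $S$ separately. Inside $S$, the mass $\rho$ cancels the squared scale $1/\rho$. The transport cost is thus the squared $\W$ distance between the two measures $\mu^{\rm in}$.

If $L=\infty$, these two measures have the same limit by Theorem~\ref{thm:sparse}(a). So do the two empirical laws of $(\xi_i,x_{k,i})_{i\notin S}$, by Step~4 and Lemma~\ref{lem:fast}(d). If $L<\infty$, the two local limits solve \eqref{eq:NQ} and \eqref{eq:sdeS} with the same data, so they coincide. The laws outside $S$ again have the same weak limit, and both measures $\mu^{\rm in}$ converge in $\W$ to $\Law(\theta,v/N(0))$.

Finally, the two laws outside $S$ have identical $\xi$-marginals, and $x^2$ is uniformly integrable under both. Choose $R$ with $\pi(|\xi|=R)=0$. On $\{|\xi|\le R\}$, the common weak limit and uniform integrability make the transport cost vanish. The set $\{|\xi|>R\}$ has mass $O(R^{-2})$, and there we couple points with equal $\xi$. By uniform integrability, this cost tends to zero as $R\to\infty$, uniformly in $n$. \qed

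\end{document}
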